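# STRAY MASS IN THE NPMLE FOR MIDDLE-CENSORED DATA

Claude

*Autonomous unpublished manuscript*

The nonparametric maximum likelihood estimator (NPMLE) for middle-censored data can put mass away from the uncensored observations even when every observed interval contains one of them. We ask how often this happens and how it affects the estimator, for continuous lifetimes independent of the censoring. If the probability of censoring at each age is bounded away from one, the probability of such stray mass tends to zero. Suppose instead that the censoring interval is $(t_0-U,t_0+V)$, where $U$ and $V$ are independent with distribution functions asymptotic at zero to multiples of $u^\alpha$ and $v^\beta$, and that the lifetime has a positive continuous density near $t_0$. Then the probability of stray mass tends to $\theta/(1+\theta)$, where $\theta$ is the median of $\max(\alpha,\beta)$, $1$ and $\alpha+\beta$. When $\max(\alpha,\beta)<1<\alpha+\beta$, the NPMLE is $\sqrt n$-consistent but has a biased, non-Gaussian limit, while the self-consistent estimator carried by the uncensored observations is efficient in the model of continuous distributions. For all other $\alpha,\beta>0$, the NPMLE is asymptotically normal at each $t\ne t_0$.

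*Keywords:* Middle-censoring; Self-consistency; Nonparametric maximum likelihood; Efficiency; Stable laws

*AMS Subject Classifications:* Primary: 62N02, 62G20; Secondary: 60F05

## 1 INTRODUCTION

The empirical distribution function puts all its mass on the observed values. So does the product-limit estimator for right-censored data, unless the largest observation is censored. Maller and Zhou (1993) studied the probability of that event; see also Maller and Resnick (2020). With double or interval censoring, the NPMLE may also charge intersections of censoring intervals, and a self-consistent estimator (SCE) need not maximize the likelihood (Turnbull, 1976; Gentleman and Geyer, 1994; Mykland and Ren, 1996). Under regularity conditions these complications do not prevent normal limits; see Gu and Zhang (1993), Huang (1999) and Yu, Wong and Li (2001).

Jammalamadaka and Mangalam (2003) introduced middle-censoring, in which a lifetime is replaced by an independent random interval whenever it falls in that interval. Their Proposition 1 asserts that every SCE, and hence the NPMLE, is carried by the uncensored observations as soon as each observed interval contains one. This is not correct, and Section 2 gives a counterexample with five observations. In later work, Jammalamadaka and Iyer (2004) obtained weak convergence for an approximation to the SCE, Mangalam, Nair and Zhao (2008) gave a criterion for an SCE to be the NPMLE, and Shen (2010) studied an inverse-probability-weighted estimator. Call the mass $s_n$ that the NPMLE puts off the uncensored observations its *stray mass*. As far as we know, it has not been asked how likely stray mass is in large middle-censored samples, or whether it can change the limit distribution.

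Stray mass can persist when there is a *blind point*, an age $t_0$ that every censoring interval covers. For instance, each subject may be out of reach for a spell that begins some time before a given birthday and ends some time after it. This is the two-sided version of the case in which Jammalamadaka and Mangalam prove consistency, and their identifiability condition allows it. The normal limit theorems known to us do not cover it.

Let the interval be $(t_0-U,t_0+V)$, with $U$ and $V$ independent, $P(U\le u)\sim c_1u^\alpha$ and $P(V\le v)\sim c_2v^\beta$. Let the lifetime distribution $F_0$ be continuous, with a positive continuous density near $t_0$, and put $m=\max(\alpha,\beta)$. With probability tending to one, every observed interval contains an uncensored observation. Nevertheless the NPMLE $\hat F$ behaves as follows.

| Exponents | $\lim P(s_n>0)$ | Size of $s_n$ | Limit of $\sqrt n(\hat F-F_0)$ |
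|---|---|---|---|
| $\alpha+\beta\le1$ | $(\alpha+\beta)/(1+\alpha+\beta)$ | $o_p(n^{-1/2})$ | Gaussian process |
| $m<1<\alpha+\beta$ | $1/2$ | $n^{-1/2}$ | biased and non-Gaussian |
| $m\ge1$ | $m/(1+m)$ | $n^{-1/(1+m)}$, times $\sqrt{\log n}$ if $m=1$ | normal at each $t\ne t_0$ |

In the middle row, the SCE carried by the uncensored observations is efficient in the model of continuous distributions. Passing from it to the true maximizer of the likelihood adds an independent error of the same order. The table follows from more general theorems that do not require independent endpoints.

The middle row is an infinite-dimensional instance of the boundary effect of Chernoff (1954) and Self and Liang (1987), the boundary parameter being the size of an atom at $t_0$. Our proofs write the likelihood equations with inverse probability weights, as Shen (2010) does, and then exploit an antisymmetry of these equations. Using concavity in place of entropy bounds has a precedent in the work of Rigollet and Stromme (2025) on entropic optimal transport.

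Section 2 contains the finite-sample facts. Section 3 proves the limit theorems, and Section 4 gives examples, one of which is solved in closed form.

## 2 SELF-CONSISTENCY AND STRAY MASS

Let $X_1,\dots,X_n$ be i.i.d. with continuous distribution $F_0$. Let $I_i=(L_i,R_i)$ be i.i.d. open intervals with law $G$, independent of the $X_i$. Put $\delta_i=1(X_i\notin I_i)$. The observation $Z_i$ is the set $\{X_i\}$ if $\delta_i=1$, and $I_i$ otherwise. We identify distribution functions with measures, so that the likelihood is $\prod_iF(Z_i)$. Write
$$a(t)=P(t\notin I).$$
We assume throughout that $a(X)>0$ almost surely. For continuous $F_0$, this is the identifiability condition of Jammalamadaka and Mangalam.

For $F$ with positive likelihood, let
$$D_F(t)=\frac1n\sum_{i=1}^n\frac{1(t\in Z_i)}{F(Z_i)},\qquad\text{so that }\int D_F\,dF=1 .$$
Such an $F$ is an SCE if $dF=D_F\,dF$. In that case $D_F=1$ at every uncensored observation. It is an NPMLE if and only if $D_F\le1$ everywhere (Gentleman and Geyer, 1994), so every NPMLE is an SCE. By strict concavity of the logarithm, all NPMLEs $\hat F$ have the same values $\hat F(Z_i)$. The stray mass
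$$s_n=1-\sum_{i:\delta_i=1}\hat F\{X_i\}$$
is therefore well defined. Let $E_n$ be the event that each observed interval contains an uncensored observation.

The data $2,\ 6,\ (1,5),\ (1,5),\ (3,7)$ show that $E_n$ does not force $s_n=0$. Put mass $p$ at $2$, mass $q$ at $6$ and the rest in $(3,5)$. The likelihood is $p(1-p)\,q(1-q)^2$, which is largest at $p=1/2$, $q=1/3$. Thus $s_n=1/6$. The proof of Proposition 1 in Jammalamadaka and Mangalam (2003) fails just before their equation (7), where stray mass is counted once for every interval that contains it. The following statement remains true.

**PROPOSITION 1** *On $E_n$ there is exactly one SCE $\tilde F$ carried by the uncensored observations. It is the only SCE if and only if $s_n=0$.*

*Proof* Among distributions carried by the uncensored observations, the likelihood has a unique maximizer $\tilde F$. The Lagrange conditions make it self-consistent. For any SCE $F$,
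$$\frac1n\sum_i\frac{\tilde F(Z_i)}{F(Z_i)}=\int D_F\,d\tilde F=1 .$$
By the inequality of arithmetic and geometric means, the likelihood of $F$ is at least that of $\tilde F$. This gives the first assertion. If $s_n=0$, then $\tilde F$ is the unique NPMLE, so $F=\tilde F$. If $s_n>0$, an NPMLE is a second SCE. ∎

On $E_n$, the starting value recommended by Jammalamadaka and Mangalam is carried by the uncensored observations, and their iteration preserves this property. So $\tilde F$ is the SCE that they compute.

We call $t_0$ a *blind point* if $a(t_0)=0$. Whenever we assume a blind point, we also assume that $F_0(I)>0$ almost surely. All stray mass then lies in the intersection of the observed intervals, since otherwise moving it to $t_0$ would increase the likelihood. We let $\hat F$ be the NPMLE that puts it at $t_0$. At a fixed $t$ with $a(t)>0$, this convention is immaterial with probability tending to one.

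Let $\mu$ be the law of $Z$ and $\mu_n$ the empirical measure. We write $\mu f=\int f\,d\mu$, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Define
$$w(Z)=\frac{\delta}{a(X)},\qquad g(Z)=\frac{1-\delta}{F_0(I)},\qquad w_t(Z)=w(Z)1(X\le t).$$
Then $\mu w_t=F_0(t)$, $\mu w=1$ and $\mu g\le1$, with $\mu g=1$ when there is a blind point. Define two antisymmetric kernels by
$$J^{\rm in}(z,z')=g(z)w(z')1(z'\subset z)-w(z)g(z')1(z\subset z'),$$
$$J^{\rm out}(z,z')=J^{\rm in}(z,z')+w(z)g(z')-g(z)w(z').\tag{1}$$
The second is used only when there is a blind point. Their squared norms in $L^2(\mu\times\mu)$ are $2\kappa_{\rm in}$ and $2\kappa_{\rm out}$, where, with $0/0=0$,
$$\kappa_{\rm in}=E\,\frac{1(X\in I)}{a(X)F_0(I)},\qquad \kappa_{\rm out}=E\,\frac{1(X\notin I)}{a(X)F_0(I)} .$$
Since $a\le1$, $F_0(I)\le1$, and $X$ is independent of $I$,
$$\kappa_{\rm in}\ge\mu w^2-1,\qquad\kappa_{\rm out}\ge\mu g^2-1,\qquad\kappa_{\rm in}+\kappa_{\rm out}=\mu w^2\,\mu g^2.\tag{2}$$

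For a kernel $J$, put $Jf(z)=\int J(z,z')f(z')\,d\mu(z')$, and let $J_n$ be the matrix with entries $J(Z_i,Z_k)/n$. A function is identified with the vector of its values at $Z_1,\dots,Z_n$. Products and quotients of vectors are taken coordinatewise, while $x\cdot y$ and $|x|$ are Euclidean. With $e=J_n1-J1$, our basic equation is
$$\frac{y}{1+y}+J_ny=-e-r,\qquad y\in(-1,\infty)^n,\quad r\in[0,\infty)^n.\tag{3}$$

**LEMMA 1** *For an SCE $F$, put $1+y_i=n\,a(X_i)F\{X_i\}$ if $\delta_i=1$, and $1+y_i=F_0(I_i)/F(I_i)$ if $\delta_i=0$. The following hold almost surely.*

(a) *On $E_n$, for $F=\tilde F$, equation (3) holds with $J=J^{\rm in}$ and $r=0$.*

(b) *Suppose there is a blind point and $F=\hat F$. Then*
$$s_n=1-\mu_n(w(1+y))\quad\text{and}\quad c_n:=1-\mu_n(g(1+y))$$
*are nonnegative and $s_nc_n=0$. Equation (3) holds both with $(J,r)=(J^{\rm in},s_ng)$ and with $(J,r)=(J^{\rm out},c_nw)$.*

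*Proof* Let $s=0$ in case (a) and $s=s_n$ in case (b). At an uncensored observation and at a censored one we have, respectively,
$$\frac1{nF\{X_j\}}=1-\frac1n\sum_{i:\delta_i=0}\frac{1(X_j\in I_i)}{F(I_i)},\qquad F(I_i)=s+\sum_{j:\delta_j=1}1(X_j\in I_i)F\{X_j\}.$$
Multiplying these by $w(Z_j)$ and $g(Z_i)$ gives
$$\frac1{1+y}=w+J^{\rm in}_n(1+y)+sg.\tag{4}$$
Direct integration gives $1-J^{\rm in}1=w$, so (4) is (3) with $r=sg$.

In case (b), $c_n=1-D_{\hat F}(t_0)$. This is nonnegative, and it vanishes if $s_n>0$. By (1), the right side of (4) equals $g+J_n^{\rm out}(1+y)+c_nw$, and $1-J^{\rm out}1=g$. This gives the second form of (3). ∎

## 3 LARGE-SAMPLE BEHAVIOUR OF THE STRAY MASS

We first study (3) for an arbitrary antisymmetric kernel $J\in L^2(\mu\times\mu)$. The equation need only hold on events whose probability tends to one. The operator $J$ is bounded and skew-adjoint, so $1-J$ and $1+J$ are invertible and are adjoints of each other.

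Put $\nu(B)=\int_B\int J^2\,d\mu\,d\mu$. We write $\|J_n\|$ for the Frobenius norm, and $J_{n,B}$ for $J_n$ with the rows for which $Z_i\notin B$ set to zero.

**LEMMA 2**

(a) *$E|1_Be|^2\le\nu(B)$ and $E\|J_{n,B}\|^2\le\nu(B)$. In particular, $|e|$ and $\|J_n\|$ are $O_p(1)$.*

(b) *$\max_i|e_i|\to0$ in probability.*

(c) *For $\varphi\in L^2(\mu)$,*
$$|J_n\varphi-J\varphi|=o_p(\sqrt n),\qquad \varphi\cdot e+n(\mu_n-\mu)J\varphi=o_p(\sqrt n).$$

*Proof* For any square-integrable kernel $K$ that vanishes on the diagonal, the vector $e(K)=K_n1-K1$ satisfies
$$E[e(K)_i^2\mid Z_i]\le n^{-1}\int K(Z_i,z)^2\,d\mu(z).\tag{5}$$
This gives the first bound in (a), and the second is immediate.

For (b), let $J'=J1(|J|\le M)$. Hoeffding's inequality, applied conditionally on $Z_i$, and a union bound give $\max_i|e(J')_i|\to0$ in probability. By (5), $E|e(J-J')|^2$ is small for large $M$, uniformly in $n$.

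For (c), first let $\varphi$ be bounded. The first expression is $O_p(1)$, by (5) with $K(z,z')=J(z,z')\varphi(z')$. The second equals
$$n\iint\varphi(z)J(z,z')\,d(\mu_n-\mu)(z)\,d(\mu_n-\mu)(z').$$
This is $n$ times a degenerate V-statistic, formed from a square-integrable kernel that vanishes on the diagonal, so it too is $O_p(1)$. For general $\varphi$, the two expressions are bounded by
$$\|J_n\||\varphi|+|J\varphi|\quad\text{and}\quad|e||\varphi|+n|(\mu_n-\mu)J\varphi|.$$
After division by $\sqrt n$, these bounds are small in probability, uniformly in $n$, when $\|\varphi\|$ is small. Approximation by bounded functions finishes the proof. ∎

For $x\in(-1,\infty)^n$, put $T(x)=\sum_ix_i^2/(1+x_i)$. Since $x_i^2/(1+x_i)\ge x_i-1$,
$$1+x_i\le T(x)+2,\qquad |x|^2\le T(x)(T(x)+2).\tag{6}$$
We also have
$$|x\cdot\varepsilon|\le\tfrac12T(x)+|\varepsilon|^2\qquad\text{if }\max_i|\varepsilon_i|\le\tfrac14.\tag{7}$$
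To see this, use $|x_i\varepsilon_i|\le x_i^2/4+\varepsilon_i^2$ when $x_i\le1$, and $|x_i\varepsilon_i|\le x_i/4$ when $x_i>1$.

**LEMMA 3** *If (3) holds and $\max_i|e_i|\le1/4$, then*
$$T(y)\le4(|e|^2+|r|^2).\tag{8}$$
*If (3) holds with $|r|=O_p(1)$, then $|y|=O_p(1)$. In that case, for $f\in L^2(\mu)$ and $\varphi=(1-J)^{-1}f$,*
$$\mu_n(f(1+y))-\mu f=(\mu_n-\mu)\varphi-\mu_n(\varphi r)+o_p(n^{-1/2}).\tag{9}$$

*Proof* Antisymmetry gives $y\cdot J_ny=0$, so $T(y)=-y\cdot e-y\cdot r$. Only coordinates with $y_i<0$ contribute positively to the last term. Hence $-y\cdot r\le T(y)/4+|r|^2$. Together with (7) this proves (8), and (6) then gives $|y|=O_p(1)$.

Next write $y/(1+y)=y-y^2/(1+y)$ and take the inner product of (3) with $\varphi$:
$$(\varphi-J_n\varphi)\cdot y=-\varphi\cdot e-\varphi\cdot r+\sum_i\varphi(Z_i)\frac{y_i^2}{1+y_i}.$$
The last sum is bounded by $T(y)\max_i|\varphi(Z_i)|=o_p(\sqrt n)$. By Lemma 2(c),
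$$f\cdot y=n(\mu_n-\mu)J\varphi-\varphi\cdot r+o_p(\sqrt n).$$
Since $f+J\varphi=\varphi$, this is (9). ∎

We shall use the following classical facts. Say that a function $f\ge0$ with $\mu f=1$ has *tail index* $\gamma\in(1,2]$ if $P(f(Z)>x)\sim Cx^{-\gamma}$ for some $C>0$. Put $b_n=n^{1/\gamma}$ if $\gamma<2$, and $b_n=(n\log n)^{1/2}$ if $\gamma=2$. Then $|f|=O_p(b_n)$, and $(\sum_if(Z_i)-n)/b_n$ converges in law to a centred stable variable $S$ of index $\gamma$. This variable is totally skewed to the right if $\gamma<2$ and normal if $\gamma=2$ (Feller, 1971, Section XVII.5). Its law is continuous, and $P(S<0)=1/\gamma$ (Zolotarev, 1986). We write $x^\pm=\max(\pm x,0)$.

**LEMMA 4** *Let $f\ge0$, $\mu f=1$ and $\mu f^2=\infty$. Suppose that (3) holds with $r=\lambda f$, where*
$$\lambda\ge0,\qquad\lambda':=1-\mu_n(f(1+y))\ge0,\qquad\lambda\lambda'=0 .$$

(a) *We have $|r|=O_p(1)$ and $\lambda=o_p(n^{-1/2})$. Also $\mu_n(\varphi r)=o_p(n^{-1/2})$ for every $\varphi\in L^2(\mu)$.*

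(b) *If $f$ has tail index $\gamma$, then $P(\lambda'>0)\to1/\gamma$, $P(\lambda>0)\to1-1/\gamma$, and $n\lambda'/b_n\Rightarrow S^-$.*

*Proof* Throughout, $B=\{f>M\}$, and we let $M\to\infty$ after $n\to\infty$. Note that $\nu(B)\to0$, and that $|f|/\sqrt n\to\infty$ almost surely.

(a) Fix $K>0$, and define the constant $\sigma=\sigma_n>0$ by
$$n\,\mu\Big(\frac{\sigma^2f^2}{1+\sigma f}\Big)=K .$$
Then $\sigma\to0$, and $n\sigma^2\to0$ because $\mu f^2=\infty$. As $E\,T(\sigma f)=K$, (6) gives $\sigma|f|=O_p(1)$.

Put $\chi=\sigma f/(1+\sigma f)$. The sum $\sum_i\chi_i$ has mean $n\sigma-K$ and variance at most $K$. Hence, with probability at least $1-4/K$,
$$n-\sigma^{-1}\sum_i\chi_i\ge K/(2\sigma).\tag{10}$$
Splitting $\chi$ over $B$ and its complement, and using antisymmetry, we get
$$|J_n\chi|\le\|J_{n,B}\|\,\sigma|f|+\|J_n\|M\sigma\sqrt n .$$
So $|J_n\chi|\to0$ in probability. The vector $e'=e-J_n\chi$ therefore satisfies $|e'|=O_p(1)$ and $\max_i|e'_i|=o_p(1)$.

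For $\Delta=y+\chi$, equation (3) becomes
$$\frac{\Delta}{(1+y)(1-\chi)}+J_n\Delta=-e'-(\lambda-\sigma)f .$$
Take the inner product with $\Delta$, and use $(1+y)(1-\chi)\le1+\Delta$ and (7). With probability tending to one,
$$(\lambda-\sigma)\,f\cdot\Delta\le|e'|^2 .$$
If $\lambda>\sigma$, then $\lambda'=0$, and $f\cdot\Delta$ equals the left side of (10). Thus $\lambda\le\sigma(1+2|e'|^2/K)$ with probability at least $1-4/K-o(1)$. Since $K$ is arbitrary, $\lambda|f|=O_p(1)$. It follows that $\lambda=o_p(n^{-1/2})$. Finally,
$$|\varphi\cdot f|\le|1_B\varphi||f|+M\sqrt n\,|\varphi|$$
shows that $\varphi\cdot f=o_p(\sqrt n\,|f|)$, which gives the last assertion of (a).

(b) By (a) and Lemma 3, $T(y)$ and $|y|$ are $O_p(1)$. Put $\zeta_i=(T(y)+2)\,|e_i+(J_ny)_i|$. By (3) and (6), $y_i\le\zeta_i$ always, and $|y_i|\le\zeta_i$ when $\lambda=0$. Moreover,
$$f\cdot\zeta\le|f|\,(T(y)+2)\big(|1_Be|+\|J_{n,B}\||y|\big)+M\sqrt n\,|\zeta| .$$
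By Lemma 2(a), $f\cdot\zeta=o_p(|f|)=o_p(b_n)$.

Let $S_n=\sum_if(Z_i)-n$, so that $n\lambda'=-S_n-f\cdot y$. If $\lambda=0$, then $|n\lambda'+S_n|\le f\cdot\zeta$. If $\lambda>0$, then $\lambda'=0$ and $-S_n\le f\cdot\zeta$. In both cases $|n\lambda'-S_n^-|\le f\cdot\zeta$, which gives the limit law.

The same two cases show that $S_n<-f\cdot\zeta$ implies $\lambda'>0$, and that $S_n>f\cdot\zeta$ implies $\lambda>0$. The probabilities of these two conditions tend to $1/\gamma$ and $1-1/\gamma$. The events $\{\lambda'>0\}$ and $\{\lambda>0\}$ are disjoint, so their probabilities have the same limits. ∎

We now return to the estimators. When $\kappa_{\rm in}<\infty$, we have $w\in L^2(\mu)$ by (2), and we define
$$\varphi_t=(1-J^{\rm in})^{-1}w_t .$$
Let $W$ be the centred Gaussian process with covariance $\langle\varphi_t,\varphi_{t'}\rangle-F_0(t)F_0(t')$. Weak convergence of processes refers to the supremum norm $\|\cdot\|_\infty$.

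**THEOREM 1** *If $\kappa_{\rm in}<\infty$, then $P(E_n)\to1$ and $\sqrt n(\tilde F-F_0)\Rightarrow W$. For each $t$, $\tilde F(t)$ is efficient in the model of all continuous lifetime distributions, even if $G$ is known.*

*Proof* Take $J=J^{\rm in}$. An observed interval that contains no uncensored observation has $e_i=-1$. So Lemma 2(b) gives $P(E_n)\to1$. By Lemmas 1 and 3,
$$\tilde F(t)-F_0(t)=(\mu_n-\mu)w_t+\mu_n(w_ty)=(\mu_n-\mu)\varphi_t+o_p(n^{-1/2}).\tag{11}$$
The class $\{w_t\}$ is a VC class with a square-integrable envelope, and hence is Donsker. Also
$$\sqrt n\,\big|\mu_n((w_t-w_{t'})y)\big|\le|y|\,\big|\mu_nw_t^2-\mu_nw_{t'}^2\big|^{1/2},\tag{12}$$
and $\mu_nw_t^2\to\mu w_t^2$ uniformly in $t$. Thus $\sqrt n(\tilde F-F_0)$ is asymptotically equicontinuous for the totally bounded semimetric $\|w_t-w_{t'}\|$.

Let $h$ be bounded, and write $\delta h$ for the function $\delta\,h(X)$ of $Z$. Then
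$$\langle\varphi_t,(1+J)(\delta h)\rangle=\langle w_t,\delta h\rangle=\int_{-\infty}^th\,dF_0.\tag{13}$$
Since $(1+J)\delta=1$, this gives $\mu\varphi_t=F_0(t)$, and the weak convergence follows.

When $\int h\,dF_0=0$, the path $(1+\epsilon h)\,dF_0$ has score $h(X)$ at an uncensored observation and $\int_Ih\,dF_0/F_0(I)$ at a censored one. This score is $(1+J)(\delta h)$, so (13) says that $\varphi_t-F_0(t)$ is a gradient. As $w_t$ vanishes on intervals, $\varphi_t=(1+J)(\delta\varphi_t)$. Approximating $\delta\varphi_t$ by bounded functions shows that the gradient lies in the closure of the scores. It is therefore the efficient influence function, and (11) gives efficiency (van der Vaart, 1998, Lemma 25.23). ∎

**THEOREM 2** *If $\inf_ta(t)>0$, then $\kappa_{\rm in}<\infty$ and $P(s_n>0)\to0$. With probability tending to one, $\tilde F$ is the only SCE and is the NPMLE.*

*Proof* We have $\kappa_{\rm in}\le1/\inf a$, so Theorem 1 applies. If $t$ is not an uncensored observation, then
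$$D_{\tilde F}(t)\le\mu_n\big(g\,1(t\in Z)\big)+|g||y|/n .$$
By the Glivenko–Cantelli theorem, the first term is at most $1-a(t)+o_p(1)$, uniformly in $t$. Since $g$ is integrable,
$$|g|^2\le\max_ig(Z_i)\sum_ig(Z_i)=o_p(n^2).$$
Hence $D_{\tilde F}\le1$ everywhere with probability tending to one. Proposition 1 completes the proof. ∎

The next theorem is our main result on the NPMLE. By (2), its two moment conditions say exactly that $\kappa_{\rm in}$ and $\kappa_{\rm out}$ are both finite.

**THEOREM 3** *Suppose that $t_0$ is a blind point, $E[1/a(X)]<\infty$ and $E[1/F_0(I)]<\infty$. Put*
$$\psi=(1-J^{\rm in})^{-1}g,\qquad\tau=1/\|\psi\|,\qquad H(t)=\langle\varphi_t,g\rangle .$$
*Then $P(s_n>0)\to1/2$ and*
$$\sqrt n\,\big(s_n,\ \tilde F-F_0,\ \hat F-F_0\big)\Rightarrow\big(\tau N^+,\ W,\ W+\tau N^+(1_{[t_0,\infty)}-H)\big),$$
*where $N$ is standard normal and independent of $W$.*

*Wherever $H(t)\ne1(t\ge t_0)$, the limit for $\hat F(t)$ is not normal, has nonzero mean, and has a larger second moment than $W(t)$. This is so for all $t$ near $t_0$ on at least one side.*

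*Proof* Let $y$ belong to $\hat F$. Since $s_nc_n=0$, for each sample one of the two forms of (3) in Lemma 1(b) has $r=0$. Both kernels are square-integrable, so (8) and (6) give $|y|=O_p(1)$. As $w,g\in L^2(\mu)$,
$$s_n=1-\mu_nw-\mu_n(wy)=O_p(n^{-1/2}),\qquad|s_ng|=O_p(1).$$
We may therefore use (9) with $J=J^{\rm in}$ and $r=s_ng$.

Observe that
$$\mu\psi=\langle\psi,(1+J)\delta\rangle=\langle g,\delta\rangle=0,\qquad\langle\psi,g\rangle=\langle\psi,(1-J)\psi\rangle=\tau^{-2}.$$
Taking $f=g$ in (9) gives
$$\tau^{-2}s_n-c_n=\mu_n\psi+o_p(n^{-1/2}).$$
The positive part of the left side is $\tau^{-2}s_n$, and $\tau\sqrt n\,\mu_n\psi\Rightarrow N$. Hence $\sqrt n\,s_n\Rightarrow\tau N^+$ and $P(s_n>0)\to1/2$.

Taking $f=w_t$ in (9) and subtracting (11) gives
$$\hat F(t)-\tilde F(t)=s_n\{1(t\ge t_0)-H(t)\}+o_p(n^{-1/2}).$$
The remainder is uniform in $t$. Indeed, (12) holds for both estimators, and $H$ is Lipschitz for $\|w_t-w_{t'}\|$.

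The operator $J$ maps functions supported on uncensored observations to functions supported on intervals, and conversely. So $(1-J^2)^{-1}$ preserves each of these two subspaces, and
$$\langle\varphi_t,\psi\rangle=\langle w_t,(1-J^2)^{-1}g\rangle=0 .$$
The central limit theorem now gives the joint limit, with $N$ independent of $W$.

The variable $N^+$ has positive mean and is not normal. By Cramér's theorem, adding a nonzero multiple of it to an independent normal variable does not give a normal variable. Finally, $H$ is continuous because $F_0$ is, while $1_{[t_0,\infty)}$ jumps at $t_0$. ∎

When exactly one of $\kappa_{\rm in}$ and $\kappa_{\rm out}$ is finite, normal limits return, but stray mass can still occur with positive limiting probability.

**THEOREM 4** *Suppose that $t_0$ is a blind point.*

(a) *If $\kappa_{\rm in}<\infty=\kappa_{\rm out}$, then $s_n$ and $\|\hat F-\tilde F\|_\infty$ are $o_p(n^{-1/2})$. If also $g$ has tail index $\gamma$, then $P(s_n>0)\to1-1/\gamma$.*

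(b) *If $\kappa_{\rm out}<\infty=\kappa_{\rm in}$, then $\sqrt n(\hat F(t)-F_0(t))$ has a centred, possibly degenerate, normal limit at each $t$ with $a(t)>0$. If also $w$ has tail index $\gamma$, then $P(s_n>0)\to1/\gamma$ and $ns_n/b_n\Rightarrow S^-$.*

*Proof* (a) By (2), $\mu w^2<\infty=\mu g^2$. Apply Lemma 4 with $(J,f,\lambda,\lambda')=(J^{\rm in},g,s_n,c_n)$. This gives the assertions about $s_n$. By Lemma 3, $\hat F(t)$ has the same expansion (11) as $\tilde F(t)$, and (12) gives uniformity.

(b) By (2), $\mu g^2<\infty=\mu w^2$. Apply Lemma 4 with $(J,f,\lambda,\lambda')=(J^{\rm out},w,c_n,s_n)$. This again gives the assertions about $s_n$.

The function $a$ is nonincreasing to the left of $t_0$ and nondecreasing to the right. Let $a(t)>0$. If $t<t_0$, then $w_t$ is bounded and $\hat F(t)=\mu_n(w_t(1+y))$. If $t>t_0$, then $w-w_t$ is bounded and $1-\hat F(t)=\mu_n((w-w_t)(1+y))$. In either case (9) applies, and its term in $r$ is negligible by Lemma 4(a). ∎

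We can now establish the table in the Introduction.

**THEOREM 5** *Let $F_0$ have a positive continuous density near $t_0$. Let $I=(t_0-U,t_0+V)$, where $U$ and $V$ are independent and positive, with $P(U\le x)\sim c_1x^\alpha$ and $P(V\le x)\sim c_2x^\beta$ as $x\downarrow0$, for some $c_1,c_2,\alpha,\beta>0$. Put $m=\max(\alpha,\beta)$. Then $P(E_n)\to1$ and*
$$P(s_n>0)\to\frac{\theta}{1+\theta},\qquad\theta=\operatorname{median}(m,\,1,\,\alpha+\beta).$$
*More precisely:*

(i) *if $\alpha+\beta\le1$, Theorem 4(a) applies with $\gamma=1+\alpha+\beta$;*

(ii) *if $m<1<\alpha+\beta$, Theorem 3 applies;*

(iii) *if $m\ge1$, Theorem 4(b) applies with $\gamma=1+1/m$.*

*Proof* Let $u=U\wedge1$ and $v=V\wedge1$, and let $c$ and $C$ denote positive constants that may change from line to line. The mass $F_0(I)$ lies between two positive multiples of $u+v$. For $x>0$, we have $a(t_0-x)=P(U\le x)$ and $a(t_0+x)=P(V\le x)$.

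By convolution, $P(U+V\le x)\sim Cx^{\alpha+\beta}$. Hence $P(F_0(I)\le x)\sim Cx^{\alpha+\beta}$ as $x\downarrow0$. It follows that, as $x\to\infty$,
$$P(g(Z)>x)=E[F_0(I);\,F_0(I)<1/x]\sim Cx^{-1-\alpha-\beta},$$
$$P(w(Z)>x)=\int_{\{a<1/x\}}a\,dF_0\sim Cx^{-1-1/m}.$$
By (2), $\kappa_{\rm out}=\infty$ if $\alpha+\beta\le1$, and $\kappa_{\rm in}=\infty$ if $m\ge1$.

If $m<1$, then
$$\kappa_{\rm in}=E\Big[\frac1{F_0(I)}\int_I\frac{dF_0}{a}\Big]\le C\,E\,\frac{u^{1-\alpha}+v^{1-\beta}}{u+v}\le C\,E(u+v)^{-m}.$$
This is finite because $m<\alpha+\beta$.

If $\alpha+\beta>1$, choose $\eta$ with $(1-\beta)^+<\eta<\min(\alpha,1)$. Since $u+v\ge u^\eta v^{1-\eta}$, for $x>0$ we have
$$E[1/F_0(I)\mid t_0+x\notin I]\le C\,E[u^{-\eta}]\,E[v^{\eta-1}\mid V\le x]\le C(x\wedge1)^{\eta-1}.$$
A similar bound holds to the left of $t_0$. Thus
$$\kappa_{\rm out}=\int E[1/F_0(I)\mid t\notin I]\,dF_0(t)<\infty .$$
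This proves (i)–(iii), and with them the formula for the limit.

Finally, $\int_Ia\,dF_0\ge c(u^{1+\alpha}+v^{1+\beta})$. So the expected number of observed intervals that contain no uncensored observation is at most
$$Cn\,E\big[(u+v)\,e^{-cnu^{1+\alpha}}e^{-cnv^{1+\beta}}\big].$$
Since $P(v\le x)\le Cx^\beta$, the quantity $nE[ve^{-cnv^{1+\beta}}]$ is bounded, while $Ee^{-cnu^{1+\alpha}}\to0$. The same holds with the two sides exchanged. By independence the bound tends to zero, and so $P(E_n)\to1$. ∎

Our theorems leave open the blind points at which both $\kappa_{\rm in}$ and $\kappa_{\rm out}$ are infinite, and the schemes in which $\inf a=0$ is not attained. In Theorem 4(b) we have not found the limit law at $t_0$ itself. There, the inequality $\|\hat F-F_0\|_\infty\ge s_n/2$ rules out a uniform $\sqrt n$ rate whenever $w$ has a tail index.

## 4 ILLUSTRATIVE EXAMPLES

In the simulation of Jammalamadaka and Mangalam (2003), the left endpoint and the width of the interval are independent exponentials with mean 5. Then $1-a(t)=(t/5)e^{-t/5}\le1/e$ for $t\ge0$. By Theorem 2, the conclusion of their Proposition 1 holds in that design with probability tending to one.

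In the setting of Theorem 5, let $U$ and $V$ be gamma or Weibull variables with a common shape parameter. For shapes $1/4$, $3/4$, $1$ and $2$, the probability of stray mass tends to $1/3$, $1/2$, $1/2$ and $2/3$ respectively. These limits depend neither on the scale parameters nor on $F_0$. Shape $3/4$ falls under Theorem 3.

Our last example measures the loss in Theorem 3. Let $F_0$ be uniform on $(-1,1)$. Let $I$ be $(-1,V)$ or $(-V,1)$ according to the toss of a fair coin, where $P(V\le v)=\sqrt v$ on $(0,1)$. Then $t_0=0$, $a(x)=\sqrt{|x|}/2$ on $(-1,1)$, and $F_0(I)\ge1/2$. So Theorem 3 applies. For $0\le x\le1$, put
$$\Lambda(x)=\frac12\int_x^1\frac{dF_0}{aF_0^2},\qquad\text{so that}\quad\Lambda(0)=2\int_0^1\frac{dx}{\sqrt x\,(1+x)^2}=1+\frac\pi2 .$$
Let $\psi_+$ equal $\Lambda(x)-1/\{2a(x)F_0(x)\}$ at an uncensored $x>0$, equal $\Lambda(v)$ at the interval $(-1,v)$, and vanish elsewhere. Let $\psi_-$ be its mirror image. Integration by parts gives
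$$\int_x^1\Lambda\,da=\frac1{2F_0(x)}-\frac12-a(x)\Lambda(x),\qquad\int_0^v\psi_+\,dF_0=F_0(v)\Lambda(v)-\frac{\Lambda(0)}2 .$$
These identities yield
$$(1-J^{\rm in})\psi_\pm=\pm(w_0-w/2)+\Lambda(0)\,g/2 .$$
Since $(1-J^{\rm in})1=w$, it follows that
$$\psi=\frac{\psi_++\psi_-}{\Lambda(0)},\qquad\varphi_0=\frac{1+\psi_+-\psi_-}2 .$$
As $\langle\psi_\pm,g\rangle=1/2$, we get $\tau^2=1+\pi/2$ and $H(0)=1/2$. As $\psi_+$ and $\psi_-$ have disjoint supports, $\operatorname{Var}W(0)=\tau^2/4$. Thus, with $N$ and $N'$ independent standard normal variables,
$$\sqrt n\big(\tilde F(0)-\tfrac12\big)\Rightarrow\frac\tau2N',\qquad\sqrt n\big(\hat F(0)-\tfrac12\big)\Rightarrow\frac\tau2(N'+N^+).$$
The limit for the NPMLE has a second moment 50% larger than the limit for the SCE. At fixed $t\ne0$, the corresponding ratio tends to $3/2$ as $t\to0$ from either side. So the loss does not depend on where the stray mass is placed within the intersection of the observed intervals.

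## References

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.*, **25**, 573–578.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Gentleman, R. and Geyer, C. J. (1994). Maximum likelihood for interval censored data: Consistency and computation. *Biometrika*, **81**, 618–623.

Gu, M. G. and Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *Ann. Statist.*, **21**, 611–624.

Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. *Statist. Sinica*, **9**, 501–519.

Jammalamadaka, S. R. and Iyer, S. K. (2004). Approximate self consistency for middle-censored data. *J. Statist. Plann. Inference*, **124**, 75–86.

Jammalamadaka, S. R. and Mangalam, V. (2003). Nonparametric estimation for middle-censored data. *J. Nonparametr. Stat.*, **15**, 253–265.

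Maller, R. A. and Resnick, S. I. (2020). Extremes of censored and uncensored lifetimes in survival data. arXiv:2002.11239.

Maller, R. A. and Zhou, S. (1993). The probability that the largest observation is censored. *J. Appl. Probab.*, **30**, 602–615.

Mangalam, V., Nair, G. M. and Zhao, Y. (2008). On computation of NPMLE for middle-censored data. *Statist. Probab. Lett.*, **78**, 1452–1458.

Mykland, P. A. and Ren, J.-J. (1996). Algorithms for computing self-consistent and maximum likelihood estimators with doubly censored data. *Ann. Statist.*, **24**, 1740–1764.

Rigollet, P. and Stromme, A. J. (2025). On the sample complexity of entropic optimal transport. *Ann. Statist.*, **53**, 61–90.

Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *J. Amer. Statist. Assoc.*, **82**, 605–610.

Shen, P.-S. (2010). An inverse-probability-weighted approach to the estimation of distribution function with middle-censored data. *J. Statist. Plann. Inference*, **140**, 1844–1851.

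Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. Roy. Statist. Soc. Ser. B*, **38**, 290–295.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press, Cambridge.

Yu, Q., Wong, G. Y. C. and Li, L. (2001). Asymptotic properties of self-consistent estimators with mixed interval-censored data. *Ann. Inst. Statist. Math.*, **53**, 469–486.

Zolotarev, V. M. (1986). *One-dimensional Stable Distributions.* American Mathematical Society, Providence.
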